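# MIXTURE MODELS, MLE AND THE PRICE OF MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

We study estimation of the pseudo-true density of a mixture model with compact parameter set when the i.i.d. data may have any distribution. The loss is the squared divergence $h_0^2$ of Patilea (2001). For Poisson and Gaussian mixtures over an interval $[0,M]$, the worst-case risk of the maximum likelihood estimator (MLE) has order $\log n/(n\log\log n)$, which is optimal even for well-specified data. For Gaussian location mixtures with identity covariance and means in a convex body $K\subset\mathbb R^d$, $d\ge2$, the answer depends on the shape of $K$. If $K$ is a polytope, the minimax risk and the worst-case risk of the MLE lie between multiples of $(\log n)^{2d-2}/n$ and $(\log n)^{2d}/n$. For every other $K$, no estimator is uniformly consistent, and every estimator is arbitrarily slow at some fixed distribution. If $K$ is a ball and the $s$th moment of the data is bounded by a sufficiently large constant, the minimax rate is $n^{-2s/(2s+d-1)}$ up to a logarithmic factor.

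## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common distribution $Q$ and empirical distribution $Q_n$. We write $Qg=\int g\,dQ$. Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. The data are fitted with the convex model
$$\mathcal P=\Big\{p_G=\int p_\theta\,dG(\theta):\ G\text{ a probability on }K\Big\},$$
where $p_\theta=f_\theta/a(\theta)$ and $a(\theta)=\int f_\theta\,d\mu$. Two kinds of kernel will be considered.

(P) *Power series.* Here $K=[0,M]$, $f_\theta(x)=\theta^x$, $\mu(\{x\})=a_x>0$ for $x=0,1,\dots$, and $a(M)<\infty$.

(E) *Exponential families.* Here $f_\theta(x)=e^{\theta\cdot x}$ on $\mathbb R^d$, and $0<a<\infty$ on $K$. The *Gaussian* model is the case $\mu=N(0,I_d)$, $a(\theta)=e^{|\theta|^2/2}$.

For every $Q$ there is a $Q$-a.s. unique $p_0\in\mathcal P$, positive $Q$-a.s., such that
$$Q(p/p_0)\le1\qquad\text{for all }p\in\mathcal P;\tag{1.1}$$
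see the Appendix. This is the pseudo-true density, or Kullback–Leibler projection, of $Q$. Let $\hat p=p_{\hat G}$ be any measurable MLE over $\mathcal P$. Patilea (2001) proposed to measure its error by
$$h_0^2(p,p_0)=\tfrac12\,Q\big(\sqrt{p/p_0}-1\big)^2,$$
which is the squared Hellinger distance when $p_0$ is positive and is the true density. His Corollary 3.4 gives $h_0(\hat p,p_0)\to0$ almost surely, for every $Q$.

Rates have required more. For a class of power series mixtures with $M<1$, Patilea's Corollary 5.3 gives $h_0^2=O_{\mathbf P}(n^{-1}\log^{2+\varepsilon}n)$ if $Q$ has an exponential moment. For Gaussian mixtures over an interval, Kleijn and van der Vaart [(2006), Theorem 3.2] obtain the squared rate $n^{-1}\log^2n$ for a posterior, if the true density is bounded by a multiple of $p_0$.

More is known for well-specified models. Balabdaoui, Besdziek and Wang (2025) allow $M\ge1$ and obtain $n^{-1}\log^3n$. Polyanskiy and Wu (2021) prove lower bounds for compactly supported Poisson and Gaussian mixtures. Chen and Wu (2026) show that the Gaussian minimax rate on an interval is $\log n/(n\log\log n)$, and bound the risk of the MLE by $O(n^{-1}\log n)$. Wang and Li (2026) obtain $n^{-1}\log^dn$ in dimension $d$.

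We ask how far Patilea's rate can be improved, and when his consistency theorem admits a rate at all. For a class $\mathcal Q$ of distributions dominated by $\mu$, put
$$\mathcal R_n(\mathcal Q)=\inf_{\tilde p}\sup_{Q\in\mathcal Q}\mathbf E\,h_0^2(\tilde p,p_0),\qquad\hat{\mathcal R}_n(\mathcal Q)=\sup_{Q\in\mathcal Q}\mathbf E\,h_0^2(\hat p,p_0).$$
The infimum is over all nonnegative estimators, inside or outside $\mathcal P$. We omit $\mathcal Q$ when it consists of all $Q\ll\mu$.

In dimension one, no condition on $Q$ is needed. We bound $\hat{\mathcal R}_n$ in terms of polynomial approximation of the normalizing function $a$. The bound has the optimal order for Poisson, Hermite, negative binomial and Gaussian mixtures.

For Gaussian mixtures with $d\ge2$, we prove that
$$\mathcal R_n\to0\quad\Longleftrightarrow\quad K\text{ is a polytope}.$$
Thus restricting the means to a square gives a nearly parametric rate for every $Q$, whereas restricting them to a disc gives no rate. Even for polytopes, the minimax risk has strictly larger order than in the well-specified case. For balls, we find the exact exponent of $n$ under a moment bound. The closest result of this last kind known to us is that of Barber and Samworth (2021), who obtain moment-dependent rates for the empirical log-concave projection.

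Since $Q\log(p_0/p)\ge2h_0^2(p,p_0)$ for $p\in\mathcal P$ [Patilea (2001), Lemma 2.4], our lower bounds also hold for the excess Kullback–Leibler risk of estimators with values in $\mathcal P$. Except for Theorem 5.4(b), they are minimax bounds and do not exclude faster rates at a fixed $Q$. The exact powers of $\log n$ for $d\ge2$ remain open.

Section 2 reduces upper bounds to the construction of finite-dimensional majorants for the kernel. Section 3 gives two devices for lower bounds. Section 4 treats intervals, and Section 5 treats Gaussian mixtures in higher dimension. Positive constants $c,C$ may change from line to line. They are absolute in Sections 2 and 3 and in Theorem 4.2. Elsewhere they may depend on the model and the moment condition, but never on $Q$ or $n$.

## 2. Rates from linear majorants

Throughout this section, $V$ is a linear space of $Q$-integrable functions of dimension at most $m$, where $m\ge1$, and $0\le\varepsilon\le1$. After deleting a null set, we may assume that no nonzero element of $V$ vanishes $Q$-a.s. Define
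$$\Lambda(v)=Q(\sqrt v-1)^2+|1-Qv|.$$

**LEMMA 2.1.** *We have*
$$\mathbf E\sup\Big\{Q_n\log\frac{1+v}2+c\Lambda(v):\ v\in V,\ v\ge0,\ Qv\le1+\varepsilon\Big\}\le C\Big(\frac mn+\varepsilon\Big).$$

PROOF. See the Appendix.

We apply the lemma to majorants of $p_\theta/p_0$. They must have integral at most $1+\varepsilon$, but they need not be close to $p_\theta/p_0$. This lets us use the slack in (1.1).

**PROPOSITION 2.2.** *Let $B\subset\{p_0>0\}$ be measurable and $u_\theta=1_Bp_\theta/p_0$. Suppose that $\theta\mapsto v_\theta\in V$ is measurable and*
$$r_\theta:=v_\theta-u_\theta\ge0,\qquad Qv_\theta\le1+\varepsilon,\qquad\theta\in K.$$
*Suppose also that $Qr_\theta\le\varepsilon$ outside a Borel set $K'\subset K$, and that the $v_\theta$, $\theta\in K'$, span at most $m'$ dimensions. Let $\mathcal S$ consist of $0$ and all sums $\sum_{j\le m'+3}\pi_jr_{\theta_j}$ with $\theta_j\in K'$, $\pi_j\ge0$ and $\sum\pi_j\le1$. Then*
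$$\mathbf E\,h_0^2(\hat p,p_0)\le C\Big(\frac mn+\varepsilon+Q(B^c)+\Gamma\Big),$$
*where $\Gamma$ is the (outer) expectation*
$$\Gamma=\mathbf E\sup_{r\in\mathcal S}\{Q(r\wedge1)-4Q_n(r\wedge1)\}.$$

PROOF. Let $\hat u,\hat v,\hat r$ be the $\hat G$-averages of $u_\theta,v_\theta,r_\theta$, and put $\phi(u)=(u-1)/(u+1)$. As in Patilea's inequality (2.4), convexity of the model gives
$$0\le Q_n\log\frac{2\hat p}{\hat p+p_0}\le Q_n\phi(\hat p/p_0).$$
Hence $Q_n\phi(\hat u)\ge-2Q_n(B^c)$. For $0\le u\le v$,
$$\log\frac{1+v}2-\phi(u)\ge\frac1{20}\big(1_{\{v>2\}}+(v-u)1_{\{v\le2\}}\big).$$
Indeed, $\log\frac{1+v}2-\phi(v)$ is nonnegative and exceeds $1/20$ for $v>2$, while $\phi(v)-\phi(u)=2(v-u)/\{(1+u)(1+v)\}$. With $H=\{\hat v\le2\}$, Lemma 2.1 now yields
$$\mathbf E\big[\Lambda(\hat v)+Q_n(H^c)+Q_n(\hat r1_H)\big]\le C\big(m/n+\varepsilon+Q(B^c)\big).\tag{2.1}$$

The mean of an integrable $\mathbb R^N$-valued function is a convex combination of $N+1$ of its values (Carathéodory). Apply this on $K'$ to $\theta\mapsto(v_\theta,Qr_\theta,Q_n(r_\theta1_H))$. We obtain $r\in\mathcal S$ such that
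$$r\le\hat v,\qquad Q\hat r\le Qr+\varepsilon,\qquad Q_n(r1_H)\le Q_n(\hat r1_H).$$
Since $v\le12(\sqrt v-1)^2$ for $v>2$,
$$Qr\le2Q(r\wedge1)+12\Lambda(\hat v),\qquad Q_n(r\wedge1)\le Q_n(H^c)+Q_n(\hat r1_H).$$
By (2.1), $\mathbf EQ\hat r$ therefore obeys the asserted bound. Finally, (1.1) and $(\sqrt{\hat v}-\sqrt{\hat u})^2\le\hat r$ give
$$h_0^2(\hat p,p_0)\le Q\big(1-\sqrt{\hat p/p_0}\big)\le Q(1-\sqrt{\hat u})=\tfrac12\Lambda(\hat u)\le\Lambda(\hat v)+\tfrac32Q\hat r.\qquad\square$$

## 3. Tilted models and lower bounds

Call a measure $w\ll\mu$ a *tilt* if $\int p_\theta\,dw\le1$ for all $\theta\in K$. If $p\in\mathcal P$ is positive and $\int p\,dw=1$, then $Q=p\cdot w$ has pseudo-true density $p$, by (1.1). Moreover,
$$h_0(\tilde p,p)=h(\tilde p\cdot w,Q),\tag{3.1}$$
where $h$ is the Hellinger distance between measures, normalized with the factor $1/2$ in its square. The weighting $w=Q/p_0$ appears in the upper bounds of Kleijn and van der Vaart (2006). Here we choose $w$ first, so that $\int p_\theta\,dw$ is equal or close to one at many points.

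**LEMMA 3.1.** *Let $w$ be a tilt and $2\le m\le n^{1/6}$. Suppose that $p_{\theta_1},\dots,p_{\theta_m}$ are positive and*
$$\int p_{\theta_i}\,dw\ge1-n^{-2},\qquad\int\Big|\sum_ic_ip_{\theta_i}\Big|\,dw\ge n^{-1/4}\max_i|c_i|\tag{3.2}$$
*for all $i$ and all real $c_1,\dots,c_m$. Then $\mathcal R_n\ge cm/n$.*

PROOF. Let $\bar p=m^{-1}\sum p_{\theta_i}$. The functions $g=\sum c_ip_{\theta_i}$ with $\sum c_i=0$ form a space of dimension $m-1$. Give it the norm $\|g\|^2=\int g^2/\bar p\,dw$. By (3.2) and Cauchy–Schwarz, $\max|c_i|\le n^{1/4}\|g\|$. For an orthonormal basis $(g_j)$, put
$$p_\sigma=\bar p+\frac1{4\sqrt n}\sum_j\sigma_jg_j,\qquad\sigma\in\{0,1\}^{m-1}.$$
The mixing weights differ from $1/m$ by at most $1/(4m)$. Thus $p_\sigma\in\mathcal P$ and $1/2\le p_\sigma/\bar p\le3/2$.

Let $Q_\sigma$ be $p_\sigma\cdot w$ divided by its total mass, which lies in $[1-n^{-2},1]$. For neighbouring $\sigma,\sigma'$, the root densities are at $L_2(w)$-distance at most $(32n)^{-1/2}+2n^{-2}\le(4n)^{-1/2}$. The laws of the two samples are therefore at total variation distance at most $1/2$. By Assouad's lemma [Tsybakov (2009), Theorem 2.12], every estimator $\tilde\sigma$ has expected Hamming error at least $(m-1)/4$ at some $\sigma$.

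Consider the pseudometric $\rho$ defined by
$$\rho^2(p,p')=\int\big(1\wedge\log^2(p/p')\big)\,\bar p\,dw.$$
Then $\rho^2(p_\sigma,p_{\sigma'})\ge c\|\sigma-\sigma'\|_1/n$. Let $p_0$ be the pseudo-true density of $Q_\sigma$. Since $\bar p\cdot w\le2Q_\sigma$, we have $\rho^2(\tilde p,p_0)\le Ch_0^2(\tilde p,p_0)$. Also, by $\log^2z\le z+z^{-1}-2$, (1.1) and the tilt property,
$$\rho^2(p_\sigma,p_0)\le2Q_\sigma(p_0/p_\sigma+p_\sigma/p_0-2)\le4n^{-2}.$$
Taking $p_{\tilde\sigma}$ nearest to $\tilde p$ in $\rho$, we get $c\|\tilde\sigma-\sigma\|_1/n\le h_0^2(\tilde p,p_0)+n^{-2}$, with $c\ge10^{-3}$ on tracking the constants. This proves the claim for all $n$ beyond an absolute constant, which is the only range in which the lemma is asserted and used below. □

The second device produces tilts for which the model contains nearly singular distributions.

**LEMMA 3.2.** *In case* (E), *let $\nu_i\ll\mu$, $i\in I$, be finitely or countably many measures carried by disjoint sets $B_i$. Assume that each $\ell_i(\theta)=\int p_\theta\,d\nu_i$ is continuous with maximum $1$ on $K$. Suppose that, for some disjoint sets $U_i\subset K$, the series $\sum_i\ell_i1_{K\setminus U_i}$ converges uniformly and is at most $1/4$. Then there are a tilt $w\le\sum\nu_i$ and points $\theta_i\in U_i$ such that $P_i=p_{\theta_i}\cdot w$ is a probability with $P_i(B_i)\ge3/4$.*

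PROOF. The compact set $K_i=\{\ell_i\ge1/2\}$ lies in $U_i$. On it, $\sum_{l\ne i}\ell_l$ converges uniformly and is at most $1/4$. The map
$$\Psi_i\big((w_l)\big)=\min_{K_i}\frac{1-\sum_{l\ne i}w_l\ell_l}{\ell_i}$$
sends $[3/4,1]^I$ into itself and is $1/2$-Lipschitz for the supremum norm. Let $(w_i)$ be its fixed point, let $\theta_i$ attain the minimum, and put $w=\sum w_i\nu_i$. Then $\sum w_l\ell_l\le1$ on each $K_i$, with equality at $\theta_i$. Outside $\bigcup K_i$ this sum is at most $3/4$. Finally, $P_i(B_i^c)\le\sum_{l\ne i}\ell_l(\theta_i)\le1/4$. □

To use Lemma 3.2, arrange indices in disjoint pairs $(j,0),(j,1)$, possibly reserving a further index $0$. Given masses with $\tau_0+\sum_j\tau_j=1$, put
$$Q_\sigma=\tau_0P_0+\sum_j\tau_jP_{j,\sigma_j},\qquad\Delta(\sigma,\sigma')=\sum_j\tau_j1_{\{\sigma_j\ne\sigma_j'\}}.$$
Let $B_*$ be the union of the paired sets $B_i$, and suppose that $Q_\sigma(B_*)\le\beta$ for all $\sigma$. Since $P_i(B_i)-P_i(B_i^c)\ge1/2$, the triangle and Cauchy–Schwarz inequalities give
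$$\Delta(\sigma,\sigma')\le\sum_{i\text{ paired}}|Q_\sigma(B_i)-Q_{\sigma'}(B_i)|\le\sqrt{8\beta}\;h(Q_\sigma,Q_{\sigma'}).$$
Choose $Q_{\tilde\sigma}$ nearest to $\tilde p\cdot w$ in this Hellinger-compact family. By (3.1), under $Q_\sigma$,
$$h_0^2(\tilde p,p_0)\ge\Delta^2(\tilde\sigma,\sigma)/(32\beta).\tag{3.3}$$
Changing $\sigma_j$ changes the law of the sample by at most $n\tau_j$ in total variation. Thus, if the $\sigma_j$ are independent fair bits,
$$\mathbf P(\tilde\sigma_j\ne\sigma_j)\ge1/4\qquad\text{whenever }n\tau_j\le1/2.\tag{3.4}$$

## 4. Mixtures over an interval

Let $K=[\alpha,\beta]$. For $t_1\le\dots\le t_j$ in $K$, let $I$ denote Hermite interpolation, by polynomials of degree at most $2j+1$, at the nodes
$$Z=(\alpha,t_1,t_1,\dots,t_j,t_j,\beta).$$
In terms of divided differences, a smooth function $W$ satisfies
$$IW(\theta)-W(\theta)=\omega(\theta)\,W[Z,\theta],\qquad\omega(\theta)=(\theta-\alpha)(\beta-\theta)\prod_i(\theta-t_i)^2.\tag{4.1}$$
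In particular, $IW\ge W$ if $W^{(2j+2)}\ge0$. Such majorants are classical in moment problems [Karlin and Studden (1966)]. We need nodes for which the majorant stays below a prescribed polynomial.

**LEMMA 4.1.** *Let $W$ be smooth with $W^{(2j+2)}\ge0$ on $K$. Let $A$ be a polynomial of degree at most $2j+1$ with $A>W$ on $K$. Then the nodes can be chosen so that $IW\le A$ on $K$.*

PROOF. Put $t_0=\alpha$ and $t_{j+1}=\beta$, and parametrize the nodes by the simplex of gap lengths $t_{l+1}-t_l$, $0\le l\le j$. The functions
$$\rho_l=\max_{[t_l,t_{l+1}]}\frac{IW-W}{A-W}$$
are continuous and nonnegative on this simplex, and $\rho_l=0$ when gap $l$ has length zero. Each point therefore lies in one of the closed sets $\{\rho_l=\max_i\rho_i\}$ for which its $l$th coordinate is positive. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point. There all the $\rho_l$ are equal.

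If their common value exceeded $1$, then $A-IW$ would be positive at $j+2$ distinct nodes and negative somewhere in every gap. It would have $2j+2$ sign changes, which its degree forbids. □

Let $E_k$ be the error of best uniform approximation of $a$ on $K$ by polynomials of degree at most $k$.

**THEOREM 4.2.** *In case* (P), *and in case* (E) *with $d=1$,*
$$\hat{\mathcal R}_n\le C\inf_{k\ge1}\Big\{\frac kn+\frac{E_k}{\min_Ka}\Big\},$$
*where $C$ is an absolute constant.*

PROOF. Fix $Q$ and $k$, and put $j=\lfloor k/2\rfloor$ and $\varepsilon=2E_k/\min a+1/n$. Since $h_0^2(\hat p,p_0)\le1$, we may assume $\varepsilon\le1$. There is a polynomial $A$ of degree at most $k$ with $a<A\le(1+\varepsilon)a$ on $K$.

Take $B=\{|x|\le T,\ p_0(x)>0\}$, with $T$ so large that $Q(B^c)\le1/n$. The function $W(\theta)=Q(1_Bf_\theta/p_0)$ is smooth, has nonnegative derivatives of even order on $K$, and satisfies $W\le a$ by (1.1). Choose nodes by Lemma 4.1, interpolate the kernel in $\theta$, and set
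$$v_\theta=\frac{1_B\,If_\theta}{a(\theta)p_0}.$$
These functions span at most $2j+2$ dimensions. By (4.1),
$$Qv_\theta=\frac{IW(\theta)}{a(\theta)}\le1+\varepsilon,\qquad r_\theta=\frac{1_B\,\omega(\theta)f[Z,\theta]}{a(\theta)p_0}\ge0.$$
We apply Proposition 2.2 with $K'=K$. It remains to prove $\Gamma\le C/n$.

We claim that $r_\theta$ is nondecreasing on $B\cap[0,\infty)$. In cases (E) and (P), respectively,
$$\partial_xf_t(x)-\beta f_t(x)=(t-\beta)f_t(x),\qquad f_t(x+1)-\beta f_t(x)=(t-\beta)f_t(x).$$
Take divided differences in $t$ at $(Z,\theta)$. The factor $t-\beta$ removes the node $\beta$. The remaining divided difference is nonnegative for $x\ge0$, because all $t$-derivatives of $f_t(x)$ are then nonnegative. Hence $f[Z,\theta]/f_\beta$ is nondecreasing for $x\ge0$. As $p_0/f_\beta$ is nonincreasing, the claim follows. In case (E), reflection shows that $r_\theta$ is nonincreasing on $B\cap(-\infty,0)$.

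Every $r\in\mathcal S$ inherits these properties. Since $r\wedge1=\int_0^11_{\{r>t\}}\,dt$, it suffices to bound $\mathbf E\sup_J\{Q(J)-4Q_n(J)\}$ over a nested family of intervals $J$.

Intervals with $Q(J)<1/n$ contribute at most $1/n$. For $l\ge0$, the members with $Q(J)\ge2^l/n$, if there are any, have an intersection $J_l$ with $Q(J_l)\ge2^l/n$. A member with $2^l\le nQ(J)<2^{l+1}$ contributes a positive amount only if $Q_n(J_l)<Q(J_l)/2$. By Chernoff's bound, this event has probability at most $e^{-2^l/8}$. The expectation is thus at most
$$n^{-1}\Big(1+\sum_{l\ge0}2^{l+1}e^{-2^l/8}\Big)\le C/n.\qquad\square$$

**COROLLARY 4.3.** (a) *In case* (P), *with $M$ smaller than the radius of convergence, $\hat{\mathcal R}_n=O(n^{-1}\log n)$. If in addition $a_x\ge c^{x+1}$ for all $x$, as for the negative binomial family, then*
$$\mathcal R_n\asymp\hat{\mathcal R}_n\asymp\frac{\log n}n.$$

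(b) *For Poisson and Hermite mixtures, where $a(\theta)=e^{b_1\theta+b_2\theta^2}$ with $b_1>0$ and $b_2\ge0$, and for Gaussian mixtures with $d=1$,*
$$\mathcal R_n\asymp\hat{\mathcal R}_n\asymp\frac{\log n}{n\log\log n}.$$

PROOF. In (a), Taylor truncation gives $E_k\le Ce^{-ck}$. In (b), Cauchy's estimate on the circle of radius $\sqrt k$ gives $E_k\le Ce^{-ck\log k}$. The upper bounds follow from Theorem 4.2.

For the lower bounds, use Lemma 3.1 with $w=\mu$ and $\theta_i=iM/m$. In the Gaussian case, first translate $K$ to $[0,M]$. Put $S=\int|\sum c_ip_{\theta_i}|\,d\mu$.

In case (P), we have $a_x|\sum_ic_i\theta_i^x/a(\theta_i)|\le S$ for every $x$. The absolute values of the coefficients of the $i$th Lagrange polynomial have sum at most
$$\frac{(1+M)^m(m/M)^{m-1}}{(i-1)!\,(m-i)!}\le C^m.$$
Therefore $S\ge C^{-m}\min_{x<m}a_x\cdot\max|c_i|$. For Poisson and Hermite mixtures, $a_x\ge b_1^x/x!$.

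In the Gaussian case, put $z_i=\exp\{\sqrt{-1}\,\theta_i/(mM)\}$. Characteristic functions at the frequencies $l/(mM)$ give $|\sum c_iz_i^l|\le CS$ for $0\le l<m$. The $z_i$ are $1/(2m^2)$-separated, so Lagrange interpolation gives $S\ge(Cm^2)^{-m}\max|c_i|$.

Thus (3.2) holds for large $n$, with $m=\lfloor c\log n\rfloor$ in (a) and $m=\lfloor c\log n/\log\log n\rfloor$ in (b). □

This removes the moment condition and the restriction $M<1$ from Patilea's Corollary 5.3. It also makes the bound uniform in $Q$, and gives the best possible uniform rate for the three families that he names.

## 5. Examples in higher dimension

From now on the model is Gaussian and $d\ge2$. Translating $K$ and the data by the same vector leaves likelihood ratios unchanged.

We first record a benchmark. If $Q$ belongs to the model, then $Q(g/p_0)=\int g\,d\mu$. With $M=\max_K|\theta|$, majorize $f_\theta$ by
$$\sum_{l<k}\frac{(\theta\cdot x)^l}{l!}+\sum_{l\ge k}\frac{(M|x|)^l}{l!}.$$
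These majorants span at most $k^d+1$ dimensions. Their $L_1(\mu)$-error is at most $2k^{-k/2}\int e^{\sqrt kM|x|}d\mu\le k^{-k/2}e^{Ck}$. Proposition 2.2 with $K'=\emptyset$ gives, for every convex body $K$,
$$\hat{\mathcal R}_n(\{p\cdot\mu:p\in\mathcal P\})\le\frac Cn\Big(\frac{\log n}{\log\log n}\Big)^d.\tag{5.1}$$

For general $Q$ we use the following majorants.

**LEMMA 5.1.** *Let $S$ be a simplex with vertices $z_0,\dots,z_d$, let $\Sigma=\sum f_{z_i}$, and let $0<\eta\le1/(2d+2)$. To each $\theta\in S$ one can assign measurably a point $\theta'\in S$ and a function $g_\theta$ such that*
$$|\theta-\theta'|\le d\eta\operatorname{diam}S,\qquad f_\theta\vee f_{\theta'}\le g_\theta\le f_{\theta'}+(2d+1)\eta\Sigma.$$
*The $g_\theta$ span at most $C_d\log^{2d}(1/\eta)$ dimensions. Those with $\theta'\ne\theta$ span at most $C_d\log^{2d-2}(1/\eta)$ dimensions.*

PROOF. See the Appendix.

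**EXAMPLE 1 (Polytopes).** The lower bound rests on a tilt for which $\int p_\theta\,dw$ is almost one along a hyperbolic surface near a vertex. The surface crosses about $\log n$ scales in each of $d-1$ directions, and each scale carries about $\log n$ parameters per direction.

**LEMMA 5.2.** *If $K$ is a polytope and $n$ is large, there are a tilt and $m\asymp(\log n)^{2d-2}$ points of $K$ satisfying* (3.2).

PROOF. See the Appendix.

**THEOREM 5.3.** *For the Gaussian model on a polytope $K\subset\mathbb R^d$, $d\ge2$, and all large $n$,*
$$c\,\frac{(\log n)^{2d-2}}n\le\mathcal R_n\le\hat{\mathcal R}_n\le C\,\frac{(\log n)^{2d}}n.$$

PROOF. The lower bound follows from Lemmas 3.1 and 5.2.

For the upper bound, triangulate $K$ and assign each $\theta$ to one simplex containing it. Apply Lemma 5.1 with $\eta=1/n$, and put $B=\mathbb R^d$ and $v_\theta=g_\theta/(a(\theta)p_0)$. By (1.1), $Q(f_z/p_0)\le a(z)$ for $z\in K$. Since $a\ge1$ is Lipschitz on $K$,
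$$Qv_\theta\le\frac{a(\theta')+C/n}{a(\theta)}\le1+\frac Cn.$$
Outside $K'=\{\theta:\theta'\ne\theta\}$ we have $Qr_\theta\le C/n$. Proposition 2.2 therefore applies with $m\asymp(\log n)^{2d}$ and $m'\asymp(\log n)^{2d-2}$. It suffices to show that $\Gamma\le Cm'n^{-1}\log n$.

On one simplex, put $F=\max_if_{z_i}$ and $y_i=\log(F/f_{z_i})\ge0$. If $\theta$ has barycentric coordinates $\lambda_i$, then $f_\theta=F\prod e^{-\lambda_iy_i}$. For each $i$, cut $[0,1]$ into at most $Cn$ intervals on which the continuous function $t\mapsto Q(Fe^{-ty_i}/p_0)$ decreases by at most $1/n$. Taking products covers $\{f_\theta/p_0:\theta\in K\}$ by $Cn^{d+1}$ brackets $[L_\theta,U_\theta]$ of $L_1(Q)$-size at most $(d+1)/n$.

By Lemma 5.1, $(L_{\theta'}-U_\theta)_+$ is a minorant of $a(\theta)r_\theta$ with $L_1(Q)$-error at most $C/n$. In an element of $\mathcal S$, substitute these minorants and round the weights $\pi_j/a(\theta_j)$ down to multiples of $1/n$. Every $r\in\mathcal S$ thus has a nonnegative minorant, with error at most $Cm'/n$, in a fixed family of at most $n^{Cm'}$ functions.

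For $0\le g\le1$, the inequality $e^{-g}\le1-g/2$ gives $\mathbf E\exp\{n(Qg/2-Q_ng)\}\le1$. Hence $\mathbf E\max(Qg-2Q_ng)\le2n^{-1}\log N$ over any $N$ such functions. Applied to the minorants truncated at $1$, this bounds $\Gamma$ as required. □

For every $d\ge2$, the lower bound has larger order than (5.1).

**EXAMPLE 2 (All other convex bodies).** Let $e$ be a unit vector, and let $z$ maximize $e\cdot\theta$ on $K$. Let $\nu$ be Lebesgue measure on the unit ball centred at $Re$, scaled so that $\ell(\theta)=\int p_\theta\,d\nu$ has maximum $1$ on $K$. The function $\ell$ is proportional to $e^{Re\cdot\theta}$ times a fixed positive continuous function. Consequently
$$\ell(\theta)\le Ce^{-Re\cdot(z-\theta)},\qquad\theta\in K.\tag{5.2}$$

**THEOREM 5.4.** *Consider the Gaussian model on a convex body $K$ that is not a polytope.*

(a) *For every $n$, $\mathcal R_n\ge1/512$.*

(b) *For every sequence of estimators $\tilde p_n$ and every positive sequence $\delta_n\to0$, there is a fixed $Q$ with a Lebesgue density such that $h_0^2(\tilde p_n,p_0)$ is not $O_{\mathbf P}(\delta_n)$.*

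PROOF. By Straszewicz's theorem [see Schneider (2014)], a convex body is the closed convex hull of its exposed points. So $K$ has infinitely many of them. Choose exposed points $z_i$, $i\ge1$, with disjoint relatively open neighbourhoods $U_i$, and unit vectors $e_i$ exposing them. On $K\setminus U_i$, the function $e_i\cdot(z_i-\theta)$ has a positive minimum. By (5.2), we can place measures $\nu_i$ on disjoint unit balls centred at $R_ie_i$, with $R_i$ so large that $\ell_i\le2^{-i-2}$ outside $U_i$. Lemma 3.2 applies. We use (3.3) with $\tau_0=0$ and $\beta=1$.

For (a), take $2n$ pairs of mass $1/(2n)$. By (3.4), $\mathbf E\Delta(\tilde\sigma,\sigma)\ge1/4$ for uniform $\sigma$. Jensen's inequality and (3.3) give the claim.

For (b), choose $n_1<n_2<\cdots$ with $\delta_{n_k}\le8^{-k}$. Let block $k$ consist of $n_k$ pairs, each of mass $2^{-k}/n_k$. At sample size $n_k$, let $F_k$ be the fraction of this block on which $\tilde\sigma$ errs. By (3.4), $\mathbf EF_k\ge1/4$, so $\mathbf P(F_k\ge1/8)\ge1/8$. The reverse Fatou lemma supplies a fixed $\sigma$ with
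$$\limsup_k\mathbf P_\sigma(F_k\ge1/8)\ge1/8.$$
On the event $\{F_k\ge1/8\}$, inequality (3.3) gives $h_0^2(\tilde p_{n_k},p_0)\ge4^{-k}/2048\ge2^k\delta_{n_k}/2048$. □

Hence no rate can be added to Patilea's Corollary 3.4, even for a fixed model with an analytic kernel and a nearly parametric well-specified rate.

**EXAMPLE 3 (Balls, under a moment condition).** Let $\mathcal Q_{s,b}$ be the class of $Q\ll\mu$ with $Q|x|^s\le b$.

**THEOREM 5.5.** *Consider the Gaussian model on $K=\{|\theta|\le M\}\subset\mathbb R^d$, $d\ge2$, and let $s>0$. There is $b_0=b_0(M,d,s)$ such that, for $b\ge b_0$ and all large $n$,*
$$c\,n^{-2s/(2s+d-1)}\le\mathcal R_n(\mathcal Q_{s,b})\le\hat{\mathcal R}_n(\mathcal Q_{s,b})\le C\Big(\frac{(\log n)^{2d}}n\Big)^{2s/(2s+d-1)}.$$

PROOF. *Upper bound.* Put $R=(n/\log^{2d}n)^{2/(2s+d-1)}\le n^2$ and $B=\{|x|\le R\}$, so that $Q(B^c)\le bR^{-s}$. Take an $R^{-1/2}$-net of the unit sphere with at most $CR^{(d-1)/2}$ points. For each net point $e$, take a regular simplex of inradius $2MR^{-1/2}$, centred at $Me$, in the tangent hyperplane there. Joining these simplices to the origin gives $d$-simplices that cover $K$.

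Their vertices $z$ have norm at most $M+C/R$. Comparison with the nearest point of $K$ therefore gives $Q(1_Bf_z/p_0)\le C$. Apply Lemma 5.1 with $\eta=n^{-3}$, and put $v_\theta=1_Bg_\theta/(a(\theta)p_0)$. On $B$ we have $f_{\theta'}\le e^{C\eta R}f_\theta$, so $Qr_\theta\le C/n$ for all $\theta\in K$. Proposition 2.2 with $K'=\emptyset$ bounds the risk by
$$C\big(R^{(d-1)/2}n^{-1}\log^{2d}n+R^{-s}\big),$$
which has the stated order.

*Lower bound.* Fix a unit vector $e_*$ and let $U_0=\{\theta\in K:\theta\cdot e_*<0\}$. Place $\nu_0$ at $-R_0e_*$. By (5.2), a fixed large $R_0$ gives $\ell_0\le1/8$ outside $U_0$.

For a constant $\lambda$ and large $R$, choose $2N\asymp R^{(d-1)/2}$ unit vectors $e_i$ with $e_i\cdot e_*\ge1/2$ and mutual distances at least $2\lambda R^{-1/2}$. Place $\nu_i$ at $Re_i$, and let
$$U_i=\{\theta\in K:|\theta-Me_i|<M\lambda R^{-1/2}\}.$$
For large $R$, all the sets $U_i$ are disjoint, and so are the supports of the $\nu_i$. Since $M-e_i\cdot\theta\ge|\theta-Me_i|^2/(2M)$ on $K$, inequality (5.2) and a volume count give
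$$\sum_{i\ge1}\ell_i1_{K\setminus U_i}\le C\sum_{j\ge1}(j+2)^de^{-M\lambda^2j^2/2}\le\frac18,$$
once $\lambda$ is fixed large enough. Thus Lemma 3.2 applies.

Put $\tau=R^{-s}$. Give mass $1-\tau$ to index $0$ and mass $\tau/N$ to each of $N$ pairs. As $\theta_0\in U_0$, we have $P_0(B_*)\le CNe^{-RM/8}\le\tau$. Hence $Q_\sigma(B_*)\le2\tau$ and
$$Q_\sigma|x|^s\le(R_0+1)^s+2\tau(R+1)^s\le b_0.$$
Take $R=C_1n^{2/(2s+d-1)}$, with $C_1$ so large that $n\tau/N\le1/2$. By (3.3) and (3.4), the minimax risk is at least $(\tau/4)^2/(64\tau)=\tau/1024$. □

## APPENDIX

EXISTENCE OF $p_0$. More general results are in Larsson, Ramdas and Ruf (2025); here is a direct argument. For positive $p\in\mathcal P$, the set $\{G:Q(p/p_G)\le1\}$ is weakly closed by Fatou's lemma. Given positive $p_1,\dots,p_k$ with average $\bar p$, maximize the upper semicontinuous function $Q\log(\sum\lambda_ip_i/\bar p)$ over the simplex. Directional derivatives at a maximizer show that the $k$ corresponding sets intersect. By compactness, all these sets have a common point $G_0$. Mixing an arbitrary $p$ with a positive density extends (1.1) to all of $\mathcal P$. Two solutions satisfy $Q(p_0/p_0'+p_0'/p_0-2)\le0$, so they agree $Q$-a.s. □

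PROOF OF LEMMA 2.1. We compare volumes under a homothety. This device is used by Blum and Kalai (1999) for universal portfolios, and by Compton et al. (2026) for the local Hellinger entropy of finite mixtures.

Replacing $v$ by $v'=v/(1+\varepsilon)$ decreases the logarithm by at most $\varepsilon$, and $\Lambda(v)\le2\Lambda(v')+3\varepsilon$. We may thus assume $\varepsilon=0$ and, increasing $m$ by one, that $1\in V$. On the compact convex set $\mathcal C=\{v\in V:v\ge0,\ Qv\le1\}$, define
$$L(v)=\frac n2Q_n\log\frac{1+v}2,\qquad D(v)=1-Q\sqrt{\frac{1+v}2}=\frac12\Lambda\Big(\frac{1+v}2\Big).$$
Here $L$ is concave, $D$ is convex, and
$$\mathbf Ee^{L(v)}\le e^{-nD(v)},\qquad-\mathbf EL(v)\le3nD(v).\tag{A.1}$$
The second bound uses $-\log z\le(1-z)+(1-z)^2$ for $z\ge1/2$.

Both $D(v)$ and $\Lambda(v)$ are within absolute factors of $Q\{(v-1)^2\wedge|v-1|\}+1-Qv$. Writing $v-1=2(\frac{v+v'}2-1)-(v'-1)$, we deduce
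$$D\Big(\frac{v+v'}2\Big)\ge c\Lambda(v)-D(v'),\qquad v,v'\in\mathcal C.\tag{A.2}$$

Using Lebesgue measure on the affine hull of $\mathcal C$, put $Z=\int_{\mathcal C}e^{-nD/2}$ and $J=\int_{\mathcal C}e^{L+nD/2}$. Let $\Pi$ have density $e^{-nD/2}/Z$. By (A.1), $\mathbf EJ\le Z$. Restrict the integral $J$ to $(v+\mathcal C)/2$. Concavity, (A.2) and Jensen's inequality give, simultaneously for all $v\in\mathcal C$,
$$L(v)+cn\Lambda(v)\le2m\log2+2\log(J/Z)-\int L\,d\Pi.$$
Similarly, restricting $Z$ to $(1+\mathcal C)/2$ and using $D(1)=0$ gives $\int e^{nD/4}d\Pi\le2^m$. Hence $n\int D\,d\Pi\le4m\log2$. By (A.1), the right-hand side above has expectation at most $14m\log2$. □

PROOF OF LEMMA 5.1. For $\lambda\in[\eta,1]$, choose a power of two $\tau$ with $\tau/2<\lambda\le\tau$. For $y\ge0$,
$$e^{-\lambda y}=\sum_{l\ge0}(1-\lambda/\tau)^l\,e^{-\tau y}\frac{(\tau y)^l}{l!},$$
and the $l$th term lies in $[0,2^{-l}]$. Truncation gives approximations with values in $[0,1]$ and uniform error at most $\eta$. As $\lambda$ varies, they span at most $C\log^2(1/\eta)$ dimensions.

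Obtain $\theta'$ by deleting the barycentric coordinates of $\theta$ that are smaller than $\eta$, and renormalizing. The distance bound is immediate, and convexity gives $f_\theta\le f_{\theta'}+\eta\Sigma$.

Suppose that $k+1$ vertices remain, with coordinates $\lambda_i'\ge\eta$. Let $F$ be the maximum of their kernels $f_{z_i}$, and put $y_i=\log(F/f_{z_i})$. Then $f_{\theta'}=F\prod e^{-\lambda_i'y_i}$. Partition $\mathbb R^d$ according to the first index attaining the maximum. On each part one $y_i$ vanishes, so only $k$ factors need approximation. This produces $\tilde g$ with $|\tilde g-f_{\theta'}|\le d\eta\Sigma$, in a space of dimension at most $C_d\log^{2k}(1/\eta)$ that depends only on the face.

Put $g_\theta=\tilde g+(d+1)\eta\Sigma$. There are finitely many faces, and $k\le d-1$ whenever $\theta'\ne\theta$. □

PROOF OF LEMMA 5.2. Let $N$ be a large integer and $k$ a fixed even integer, both chosen at the end. Constants implicit in $e^{\pm O(N)}$ depend only on $d$, provided that $N$ is large enough in terms of $K$ and $k$.

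*Step 1: the points.* Choose faces $F_0\subset F_1\subset\dots\subset F_d=K$ with $\dim F_i=i$, and translate so that $F_0=\{0\}$. For $1\le i\le d$, let $t_i$ be a linear form that is nonnegative on $K$ and vanishes on $K$ exactly on $F_{i-1}$. Choose $z_i\in F_i\setminus F_{i-1}$. The matrix $(t_i(z_j))$ is triangular with positive diagonal, so $t=(t_1,\dots,t_d)$ is a coordinate system. If $\theta=\sum\lambda_iz_i$, then $\lambda_i=t_i/t_i(z_i)+O(\max_{j>i}|t_j|)$. Thus $\theta\in K$ whenever
$$0<t_1\le e^{-N},\qquad0<t_{i+1}\le e^{-N}t_i\quad(i<d).\tag{A.3}$$

Put $\eta=e^{-d(d+1)N}$. Let $\Theta$ consist of the $m=N^{2d-2}$ points with
$$t_i\in\{e^{-(2i-1)N-j/N}:0\le j<N^2\}\quad(i<d),\qquad t_1\cdots t_d=\eta.$$
These points have $t_d\le e^{-2dN}$. They satisfy (A.3), and $t_i\ge\eta$ for every $i$.

*Step 2: the tail of the tilt.* Put $Y=e^N/\eta$ and $\Omega=\{y\in[0,Y]^d:y_1\cdots y_d\le1/\eta\}$. Define the invertible linear map $y\mapsto x(y)$ by $\theta\cdot x(y)=-t(\theta)\cdot y$. Let $\nu$ be the image of Lebesgue measure on $\Omega$, and put
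$$T(\theta)=\int e^{\theta\cdot x}\,d\nu=\int_\Omega e^{-t\cdot y}\,dy,\qquad z=t_1\cdots t_d/\eta.$$
Without the restrictions $y_i\le Y$, this integral would equal $g(z)/\eta$ for positive $t_i$. Here $g(z)=z^{-1}\mathbf P(\xi_1\cdots\xi_d\le z)$, with independent standard exponential $\xi_i$. The function $g$ is smooth on $(0,\infty)$, because $1-zg(z)=\mathbf E\exp\{-z/(\xi_2\cdots\xi_d)\}$. Also $g(z)\le1/z$.

For a large constant $C_0=C_0(d)$, the polynomial
$$A(\theta)=\eta^{-1}\{g(1)+g'(1)(z-1)\}+C_0Y^d(z-1)^2$$
satisfies $A\ge T$ on $K$. For $1/2\le z\le2$ this follows from Taylor's formula, for $z>2$ from $g(z)\le1/z$, and for $z<1/2$ from $T\le Y^d$. The polynomial $A$ has degree $2d$ and coefficients bounded by $e^{O(N)}$. On $\Theta$ we have $z=1$, so
$$0\le A-T\le\eta^{-1}\sum_ie^{-t_iY}\le d\eta^{-1}\exp(-e^N).\tag{A.4}$$

*Step 3: compensation in the bulk.* Fix a smooth probability density $\chi$ supported in the unit ball, and write $\chi^*(\theta)=\int e^{\theta\cdot x}\chi(x)\,dx$. On $K$, the Taylor polynomial of $A/\chi^*$ at $0$ of degree $k-1$ has error at most $e^{O(N)}|\theta|^k$. Add this error bound to it, obtaining a polynomial $P$, and set $\psi=P(-\partial)\chi$. Then $\psi^*=P\chi^*$ and, for some $C_1=C_1(d)$,
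$$\|\psi\|_\infty\le e^{C_1N},\qquad A\le\psi^*\le A+e^{C_1N}|\theta|^k\quad\text{on }K.$$

With $\gamma=e^{-(C_1+1)N}$, define
$$w=\mu-\gamma\psi\,dx+\gamma\nu.$$
The Gaussian density is bounded below on the unit ball, so $w\ge\gamma\nu$ for large $N$. Furthermore,
$$\int p_\theta\,dw=1-\gamma\,\frac{\psi^*(\theta)-T(\theta)}{a(\theta)}\le1,\qquad\theta\in K.$$
Hence $w$ is a tilt. By (A.3) and (A.4),
$$1-\int p_\theta\,dw\le(Ce^{-N})^k+d\eta^{-1}\exp(-e^N),\qquad\theta\in\Theta.\tag{A.5}$$

*Step 4: linear independence.* For distinct $s_j>0$, the distance in $L_2(0,\infty)$ from $e^{-s_jy}$ to the span of the other exponentials is
$$(2s_j)^{-1/2}\prod_{l\ne j}\frac{|s_j-s_l|}{s_j+s_l}.$$
This is the Cauchy determinant formula underlying Müntz's theorem [see Borwein and Erdélyi (1995)]. For each of our geometric grids, the distance is at least
$$\prod_{l\ge1}\tanh^2\frac l{2N}\ge\exp\Big(-4N\int_0^\infty\log\coth u\,du\Big)=e^{-\pi^2N/2}.$$

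Let $\max_\Theta|c_\theta|=1$ and $\Phi(y)=\sum_\Theta c_\theta e^{-t(\theta)\cdot y}$. Tensor products of the one-dimensional biorthogonal functions give
$$\|\Phi(\cdot,0)\|_{L_2(\mathbb R_+^{d-1})}\ge e^{-5(d-1)N}.$$
The norm outside $[0,Y]^{d-1}$ is at most $e^{O(N)}\exp(-e^N)$. Consequently $|\Phi(y^*)|\ge e^{-O(N)}$ for some $y^*\in[0,Y]^{d-1}\times\{0\}$.

The first partial derivatives of $\Phi$ are bounded by $m$ on $\mathbb R_+^d$. So $|\Phi|\ge|\Phi(y^*)|/2$ on a cube in $[0,Y]^d$ with corner $y^*$ and side $e^{-O(N)}$. Taking the side at most $Y^{1-d}$ puts this cube inside $\Omega$. Hence
$$\int\Big|\sum_\Theta c_\theta f_\theta\Big|\,dw\ge\gamma\int_\Omega|\Phi|\ge e^{-O(N)}.$$
Since $1\le a\le2$ on $\Theta$, there is $C_2=C_2(d)$ such that, for all real coefficients,
$$\int\Big|\sum_\Theta c_\theta p_\theta\Big|\,dw\ge e^{-C_2N}\max_\Theta|c_\theta|.$$

Finally, take $N=\lfloor\log n/(4C_2)\rfloor$ and an even $k\ge12C_2$. The last inequality and (A.5) give (3.2) for all large $n$. □
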